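\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\lalg}{\mathcal{A}}
\newcommand{\balg}{\mathcal{B}}
\newcommand{\Ex}{\operatorname{E}}

\newtheorem{fct}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Limits of Significance Testing with Leave-Pair-Out Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How small a p-value can cross-validation deliver, if the test must be valid for every learning algorithm? Pahikkala et al.\ built such a test from the number of leave-pair-out errors and the sizes of light constant weight codes. We determine how far it can be improved when the test may inspect every prediction of every fold. For any fixed pair of class distributions, and folds that hold out $k$ data of each class, the optimal p-value on $n$ data has exact order $\Lambda(n)^{-k}$. Here $\Lambda(n)$ depends only on the slopes at the two ends of the optimal ROC curve. The lower bound comes from an algorithm that, on random labels, reproduces the entire cross-validation output of a genuine learning problem. The matching leave-pair-out test counts the data that are never misranked. Consequently, tests that are consistent at every level exist if and only if the log likelihood ratio is unbounded. For normal classes at distance $\delta$ we also obtain the leading constant: the optimal leave-pair-out p-value is $(1+o(1))\exp(\delta^2/2-\delta\sqrt{2\log n})$. Finally, agreement among the folds justifies the Wilcoxon null distribution when it fails with probability $o(n^{-1/2})$, and this rate is sharp.
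\end{abstract}

\section{Introduction}

In \textbf{leave-pair-out cross-validation} (LPOCV), each pair of a positive and a negative datum is hidden in turn, and a learning algorithm is asked to order it. The fraction of correctly ordered pairs estimates the area under the ROC curve (AUC). \citet{pahikkala} asked when such a result is evidence against randomly assigned labels, whatever the algorithm. For $n$ data of which $w$ are positive, they identified learning algorithms with orientations of the Johnson graph $J(n,w)$. The worst case probability of at most $W$ errors is then $L(W,n,w)/\binom nw$, where $L(W,n,w)$ is the largest size of a \textbf{$W$-light constant weight code}. This ratio is a p-value that is valid for all algorithms.

It is a large p-value. If we orient $J(n,w)$ by a random linear order of its vertices, every outdegree is uniform on $\{0,\ldots,w(n-w)\}$. Therefore
\[
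L(W,n,w)\Big/\binom nw\;\geq\;\frac{W+1}{w(n-w)+1}\;\geq\;1-\mathrm{AUC}\;,
\]
however large the sample is, and sharper bounds on light codes cannot change this.

The number of errors is, however, a small part of what the experimenter sees. She also sees which pairs were misranked, the real-valued predictions, and whether the folds agree with each other. We call all of this the \textbf{record} of the cross-validation, and we call a test \textbf{universal} if it uses only the record and is valid for every algorithm. \citet{pahikkala} expect stable algorithms to have the null distribution of the Wilcoxon-Mann-Whitney (WMW) test, and larger hold-out sets to give more powerful tests. One might thus hope that a universal test could check stability from the record and then recover the power of the WMW test. The following instance of our results shows that it cannot.

\begin{example}\label{introexample}
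A binary marker has sensitivity and specificity $3/4$, and a learning algorithm returns this marker as its prediction in every LPOCV fold. There is another algorithm which, on uniformly random labels, produces with probability $1/9$ a record with exactly the same distribution. All of its folds then agree on one classifier, whose accuracy is about $3/4$. Hence no universal LPOCV test of level $0.05$ detects the marker with probability above $0.45$, whether there are fifty patients or fifty million. If three pairs are held out at a time, the power can be made to tend to one.
\end{example}

Our main result, Theorem~\ref{main}, gives the order of the smallest universal p-value for every fixed pair of class distributions and every fixed hold-out size. It is $\Lambda(n)^{-k}$, where $k$ is the smaller of the two class counts in a hold-out set. The quantity $\Lambda(n)$ is roughly the length of the longest single-class run at either end of the best ranking of the data. The AUC does not determine it. For a family of alternatives that includes normal classes, we find the exact limiting power of the best test. The optimal order is attained by a cross-validation version of the end count tests of \citet{rosenbaum} and \citet{tukey}.

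Several recent papers study cross-validation for arbitrary algorithms. \citet{nachum25,nachum26} prove lower bounds on the mean squared error of $K$-fold cross-validation. \citet{du} find its worst case ratio to the naive variance estimate and study the coverage of intervals based on standard errors, for large folds. They also point out that a model that is lucky on the whole sample can win in every fold. Our construction exploits the same phenomenon. These results concern particular statistics, whereas our lower bound covers every function of the record. \citet{luo} bound the power of all black-box tests for the risk of an algorithm. Their null hypothesis is different from ours, which is easy for a black-box test that may retrain on permuted labels. To our knowledge, the optimal power of universal tests has not been determined before.

We borrow several tools. The imitating algorithm is based on the Poisson functional representation \citep{li}. We analyze it by a margin argument familiar from random graph partitions \citep{ckr,miller}. A related passage from bounded likelihood ratios to identical outputs appears in \citet{bun}, and our notion of spread resembles the bounded range condition of \citet{durfee}. The clipping of likelihood ratios follows \citet{huber}. The validity of our tests rests on the score inequality for tournaments of \citet{landau}, which also underlies the jackknife+ \citep{barber}.

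Section~\ref{prelim} sets up the problem and states the main theorem, which is proved in Section~\ref{analysis}. Section~\ref{applications} applies it to standard alternatives and treats stable algorithms. Section~\ref{disc} discusses what remains open.

\section{Preliminaries}\label{prelim}

We define records in Section~\ref{notation}, and tests and their power in Section~\ref{hypotheses}.

\subsection{Notation and Basic Definitions}\label{notation}

Let $S(n,w)$ be the set of binary words of length $n$ and weight $w$, and put $m=n-w$. We identify a labeling $y\in S(n,w)$ with its set of positive indices in $[n]=\{1,\ldots,n\}$. Fix integers $1\leq k_1\leq w$ and $1\leq k_0\leq m$, and let
\[
k=\min(k_0,k_1)\;.
\]
A \textbf{fold} of $y$ is a set $H\subseteq[n]$ consisting of $k_1$ positives and $k_0$ negatives. LPOCV is the case $k_0=k_1=1$. The \textbf{training set} of the fold is the pair $(H,y\setminus H)$, which specifies all labels outside $H$.

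As in \citet{pahikkala}, the fixed input sequence is regarded as a part of the algorithm. A \textbf{learning algorithm} is thus any map $\lalg$ from training sets to prediction vectors in $\mathbb R^n$.

\begin{definition}[Record]
The record $T_\lalg(y)$ consists of $y$ and of the vectors $\lalg(H,y\setminus H)$, indexed by all folds $H$ of $y$.
\end{definition}

Our lower bounds allow a test to use the whole record. The tests that attain them use only the order of the predictions within each fold.

\subsection{Null Hypothesis, Alternatives and Power}\label{hypotheses}

Throughout, $Y$ is uniform on $S(n,w)$. Under the null hypothesis the algorithm, with its inputs, is fixed independently of $Y$.

\begin{definition}[Universal test]
A universal test of level $\alpha\in(0,1]$ is a measurable map $\varphi$ from records to rejection probabilities in $[0,1]$, such that $\Ex\varphi(T_\lalg(Y))\leq\alpha$ for every learning algorithm $\lalg$.
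\end{definition}

The test based on light codes is universal. An \textbf{alternative} is a pair $F_0\neq F_1$ of distributions on a standard Borel input space. Given $Y=y$, the input sequence $X$ has the law $F_y=F_{y_1}\otimes\cdots\otimes F_{y_n}$. A \textbf{method} assigns, measurably, a learning algorithm $\lalg_x$ to each input sequence $x$. The \textbf{power envelope} is
\[
\beta_n(\alpha)=\sup\Ex\varphi(T_{\lalg_X}(Y))\;,
\]
where the supremum is over all methods and all universal tests of level $\alpha$. Both may be tailored to the alternative. Allowing randomized methods does not change the supremum.

The optimal ROC curve is
\[
R_1(u)=\sup\left\{\int\psi\,dF_1\;:\;0\leq\psi\leq1,\ \int\psi\,dF_0\leq u\right\}\;,\qquad 0\leq u\leq1\;,
\]
and $R_0$ is defined by exchanging the classes. Both are concave and nondecreasing, with $u\leq R_c(u)\leq1$. In particular, $R_c(u)/u$ is nonincreasing.

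\begin{definition}[End slope]
For $t\geq1$, let $\Lambda(t)=t\max\{R_0(1/t),R_1(1/t)\}$.
\end{definition}

The function $\Lambda$ is nondecreasing and $1\leq\Lambda(t)\leq t$. If $F_0$ and $F_1$ are equivalent, that is, have the same null sets, we write $\ell=dF_1/dF_0$. Then $\Lambda(t)$ tends to the essential supremum of $\max(\ell,1/\ell)$. If they are not equivalent, then $R_0(0)>0$ or $R_1(0)>0$, and $\Lambda(t)$ is at least a positive constant times $t$.

In asymptotic statements, $k_0$ and $k_1$ are fixed and $w/n$ tends to a limit in $(0,1)$.

\begin{theorem}\label{main}
Fix any alternative, and let $\alpha_n\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\alpha_n\Lambda(n)^k\to0$, then $\beta_n(\alpha_n)\to0$.
\item[(b)] If $\alpha_n\Lambda(n)^k\to\infty$, then $\beta_n(\alpha_n)\to1$. This is achieved by the end count test of Definition~\ref{endcount}, which does not depend on the alternative, together with ranking by likelihood ratio.
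\item[(c)] Suppose that $F_0$ and $F_1$ are equivalent, that $\Lambda$ is unbounded, and that $\Lambda(2t)/\Lambda(t)\to1$. Suppose also that, for every $\kappa>1$,
\begin{equation}\label{kappa}
F_0(1/\kappa\leq\ell<1)>0\quad\text{and}\quad F_0(1<\ell\leq\kappa)>0\;.
\end{equation}
If $\alpha_n\Lambda(n)^k\to a\in(0,\infty)$, then $\beta_n(\alpha_n)\to\min(a,1)$.
\end{enumerate}
\end{theorem}

This is the sense in which $\Lambda(n)^{-k}$ is the optimal p-value: up to constants in general, and up to a factor $1+o(1)$ in case (c).

\section{Analysis of the Power Envelope}\label{analysis}

Section~\ref{imitation} constructs the imitating algorithms, and Section~\ref{unbounded} extends the main construction to unbounded likelihood ratios. Section~\ref{tests} presents the matching tests. The parts are assembled in Section~\ref{mainproof}.

\subsection{Imitating a Record on Random Labels}\label{imitation}

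\begin{definition}[Imitation]
A random learning algorithm $\balg$ imitates a method with probability $q$ if the following holds for every $y\in S(n,w)$. There are a random sequence $X^y$ with law $F_y$ and an event $G_y$, independent of $X^y$ and of probability at least $q$, such that $T_\balg(y)=T_{\lalg_{X^y}}(y)$ on $G_y$.
\end{definition}

\begin{fct}\label{reduction}
If every method can be imitated with probability $q$, then $\beta_n(\alpha)\leq\alpha/q$.
\end{fct}

\begin{proof}
Draw $\balg$ independently of $Y$. A universal test is valid for each realization of $\balg$, so $\alpha\geq\Ex\varphi(T_\balg(Y))\geq q\Ex\varphi(T_{\lalg_X}(Y))$.
\end{proof}

The first imitation uses constant weight codes of the type constructed by \citet{graham}, in the manner of \citet{pahikkala}.

\begin{proposition}\label{codes}
For every alternative, $\beta_n(\alpha)\leq(2n)^k\alpha$.
\end{proposition}

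\begin{proof}
Take a prime $p$ with $n<p\leq2n$, and color $y$ by the $k$ sums $\sum_{i\in y}i^j$ modulo $p$, for $1\leq j\leq k$. Suppose that distinct words $y$ and $y'$ share a training set. Then $y\setminus y'$ and $y'\setminus y$ are disjoint sets of the same size $d$, where $1\leq d\leq k$. By Newton's identities, a $d$-subset of $\mathbb Z_p$ is determined by its first $d$ power sums. Hence $y$ and $y'$ have different colors.

Choose one of the $p^k$ colors uniformly, and independently draw $X^y\sim F_y$ for each $y$. On the training sets of each $y$ of the chosen color, let $\balg$ agree with $\lalg_{X^y}$. These prescriptions do not conflict, and elsewhere $\balg$ is arbitrary. Now apply Fact~\ref{reduction}.
\end{proof}

The success probability of this construction vanishes as $n$ grows, because the chosen words must share no training sets. The next construction lets neighboring words succeed together, by giving them the same artificial inputs.

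\begin{definition}[Spread]
A pair $(F_0,F_1)$ has spread at most $\rho$ if there are finite mixture representations
\[
F_0=\sum_t\omega_tF_{0,t}\;,\qquad F_1=\sum_t\omega_tF_{1,t}
\]
with the same weights, and numbers $a_t>0$, such that $F_{1,t}$ has a density $\ell_t$ with respect to $F_{0,t}$ with $a_t\leq\ell_t\leq\rho a_t$. We call the indices $t$ types.
\end{definition}

\begin{proposition}\label{poisson}
If $(F_0,F_1)$ has spread at most $\rho$, then every method can be imitated with probability $\rho^{-k}$. Hence $\beta_n(\alpha)\leq\rho^k\alpha$ for all $n$ and $w$.
\end{proposition}

\begin{proof}
Spread is symmetric in the two classes, so we may assume that $k=k_1$. Draw types $t_1,\ldots,t_n$ independently with probabilities $\omega_t$, and condition on them. Let $Q=\bigotimes_iF_{0,t_i}$, and for $P\subseteq[n]$ let
\[
g_P(x)=\prod_{i\in P}\ell_{t_i}(x_i)\;.
\]
This is a positive probability density with respect to $Q$.

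Let $(x^{(\nu)},\tau_\nu)_{\nu\geq1}$ be a Poisson process with intensity $Q\otimes d\tau$, where $\tau\in(0,\infty)$. Each $x^{(\nu)}$ is a candidate input sequence. Its \textbf{$P$-score} is $\tau_\nu/g_P(x^{(\nu)})$. By the mapping theorem, the candidates with their $P$-scores form a Poisson process with intensity $(g_PQ)\otimes d\tau$. Almost surely, each $P$ therefore has a unique candidate $\nu(P)$ of smallest score. Define
\[
\balg(H,P)=\lalg_{x^{(\nu(P))}}(H,P)\;.
\]
That is, $\balg$ selects a candidate using the positives of its training set, and runs the method on that candidate.

Fix $y$, put $X^y=x^{(\nu(y))}$, and let $Z_1<Z_2$ be the two smallest $y$-scores. They are the first two arrivals of a Poisson process of rate one, so $Z_1/Z_2$ is uniform on $(0,1)$. They are independent of $X^y$, whose law is $g_yQ=\bigotimes_iF_{y_i,t_i}$. Thus
\[
G_y=\{Z_2>\rho^kZ_1\}
\]
has probability $\rho^{-k}$ given the types and $X^y$. After averaging over the types, $X^y$ has law $F_y$ and is independent of $G_y$.

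Finally, let $H$ be any fold of $y$. The $(y\setminus H)$-score of a candidate $x$ is its $y$-score multiplied by $g_{y\cap H}(x)$. Since $|y\cap H|=k$, this factor lies in $[b,\rho^kb]$, where $b=\prod_{i\in y\cap H}a_{t_i}$ is the same for all candidates. On $G_y$, the candidate $\nu(y)$ gets a score of at most $\rho^kbZ_1<bZ_2$, and all others get at least $bZ_2$. Hence $\nu(y\setminus H)=\nu(y)$ for all folds simultaneously, and $T_\balg(y)=T_{\lalg_{X^y}}(y)$.
\end{proof}

In Example~\ref{introexample}, the likelihood ratio takes the values $1/3$ and $3$, so a single type gives $\rho=9$.

\subsection{Unbounded Likelihood Ratios}\label{unbounded}

If $\ell$ is unbounded, we clip it at a level $B$ of order $\Lambda(n)$, which is hard to notice from $n$ data. Clipping to $[1/B,B]$ with a single type gives spread about $B^2$, and would lose a square in the theorem. We avoid the loss by placing the two tails of $\ell$ in different types. Each tail is balanced by inputs whose likelihood ratio is moderate. Let
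\[
\Delta(B)=\max_{c\in\{0,1\}}\ \sup_{0\leq u\leq1}\left(\frac{R_c(u)}{B}-u\right)\;.
\]

\begin{lemma}\label{split}
Let $F_0$ and $F_1$ be equivalent, and let $\kappa>1$ satisfy (\ref{kappa}). There is $B_0\geq1$ such that, for every $B\geq B_0$, some pair $(\tilde F_0,\tilde F_1)$ of spread at most $\kappa B$ has $\tilde F_c$ within total variation distance $\Delta(B)$ of $F_c$, for $c=0,1$.
\end{lemma}

\begin{proof}
The signed measure $D=F_1-F_0$ gives negative mass to $I^-=\{1/\kappa\leq\ell<1\}$ and positive mass to $I^+=\{1<\ell\leq\kappa\}$. The masses $D(\ell>C)\geq0$ and $D(\ell<1/C)\leq0$ tend to zero as $C\to\infty$. We can therefore fix $C\geq\kappa$ and $\gamma_1,\gamma_2\in[0,1]$ such that
\[
h_1=\mathbf 1_{\{\ell>C\}}+\gamma_1\mathbf 1_{I^-}\;,\qquad
h_2=\mathbf 1_{\{\ell<1/C\}}+\gamma_2\mathbf 1_{I^+}
\]
both have $D$-integral zero. Their supports are disjoint, so $h_3=1-h_1-h_2$ is nonnegative, and it also has $D$-integral zero. Hence $h_tF_0$ and $h_tF_1$ have the same mass $\omega_t$, for $t=1,2,3$. After normalization, these measures define three types, of which we discard any with $\omega_t=0$. We have $\ell\geq1/\kappa$ on type 1, $\ell\leq\kappa$ on type 2, and $1/C\leq\ell\leq C$ on type 3.

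Put $B_0=C^2$, so that type 3 needs no change. To obtain $\tilde F_0$, replace the summand $h_1F_0$ of $F_0$ by
\[
\theta\,h_1\max(1,\ell/B)\,F_0\;,
\]
where $\theta\in(0,1]$ keeps the mass equal to $\omega_1$. The likelihood ratio on type 1 becomes $\min(\ell,B)/\theta$, which lies in $[1/(\kappa\theta),B/\theta]$. The total variation distance is the mass of the positive part of $\tilde F_0-F_0$. This is at most
\[
\int(\ell/B-1)_+\,dF_0=\frac{F_1(\ell>B)}{B}-F_0(\ell>B)\leq\Delta(B)\;.
\]
To obtain $\tilde F_1$, modify the summand $h_2F_1$ in the same way, with $1/\ell$ in place of $\ell$.
\end{proof}

\begin{proposition}\label{upper}
Under the assumptions of Lemma~\ref{split}, if $t\geq1$ and $B\geq\max(B_0,\Lambda(t))$, then
\[
\beta_n(\alpha)\leq(\kappa B)^k\alpha+\frac{n\Lambda(t)}{Bt}\;.
\]
\end{proposition}

\begin{proof}
Replacing $(F_0,F_1)$ by $(\tilde F_0,\tilde F_1)$ changes the law of $(X,Y)$ by at most $n\Delta(B)$ in total variation. Proposition~\ref{poisson} therefore gives $\beta_n(\alpha)\leq(\kappa B)^k\alpha+n\Delta(B)$. For $u\geq1/t$ we have $R_c(u)\leq\Lambda(t)u\leq Bu$. For $u<1/t$ we have $R_c(u)\leq\Lambda(t)/t$. Thus $\Delta(B)\leq\Lambda(t)/(Bt)$.
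\end{proof}

\subsection{End Count Tests}\label{tests}

Let $S\subseteq y$ be a set of $k$ positives. A \textbf{rival} of $S$ is any other $k$-subset $S'$ of $[n]$ that is disjoint from $y\setminus S$. At least one fold of $y$ contains $S\cup S'$, because this set has $k$ positives and at most $k$ negatives. We say that $S$ \textbf{beats} $S'$ if, for every such fold $H$, the vector $f=\lalg(H,y\setminus H)$ satisfies
\[
\min_{i\in S}f_i>\min_{i\in S'}f_i\;.
\]
Let $r_y(S)$ be the number of rivals that $S$ does not beat. In LPOCV, this is the number of errors involving a given positive, with ties counted as errors. For an integer $N\geq1$, define
\[
V_N^+=\frac{\binom nw}{\binom n{w-k}\binom{N+1}2}\sum_{S\subseteq y,\ |S|=k}\big(N-r_y(S)\big)_+\;.
\]
Define $V_N^-$ in the same way, with the classes exchanged and the predictions negated.

\begin{proposition}\label{evalue}
Under the null hypothesis, $\Ex V_N^+\leq1$ and $\Ex V_N^-\leq1$ for every learning algorithm.
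\end{proposition}

\begin{proof}
Fix a set $P$ of size $w-k$, and consider the labelings $P\cup S$, where $S$ is a $k$-set disjoint from $P$. Let $S\neq S'$ be two such sets. The labelings $P\cup S$ and $P\cup S'$ have the same folds $H\supseteq S\cup S'$, with the same training sets $(H,P\setminus H)$. So it cannot happen that $S$ beats $S'$ in the first labeling and $S'$ beats $S$ in the second.

It follows that the numbers $r_{P\cup S}(S)$ of any $j$ such sets add up to at least $\binom j2$. Applying this to the $j$ sets for which the number is below $N$, we get
\[
\sum_S\big(N-r_{P\cup S}(S)\big)_+\leq Nj-\binom j2\leq\binom{N+1}2\;.
\]
Summing over the $\binom n{w-k}$ choices of $P$ counts each pair $(y,S)$ once, which proves the claim for $V_N^+$. The other claim is symmetric.
\end{proof}

Thus $V_N^\pm$ are e-values in the sense of \citet{vovk}, and $\min(1,\alpha V_N^\pm)$ are universal tests of level $\alpha$. By Markov's inequality, so is the following.

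\begin{definition}[End count test]\label{endcount}
The end count test rejects when $V_1^++V_1^-\geq2/\alpha$.
\end{definition}

For LPOCV, let $C^+$ and $C^-$ be the numbers of positives and negatives that are correctly ordered in all of their pairs. The p-value of the test is then the smaller of $1$ and
\[
2\Big/\left(\frac{m+1}{w}\,C^++\frac{w+1}{m}\,C^-\right)\;.
\]

To bound the power from below, we use the method that ignores the training labels and outputs the ranks of the likelihood ratios of the inputs. The ratios may be $0$ or $\infty$, and ties are broken at random, in the same way in all folds. By the Neyman-Pearson lemma, for each $u\in(0,1)$ there is a threshold in this order that a negative exceeds with probability $u$ and a positive with probability $R_1(u)$. The numbers of negatives and positives above it are
\[
M_0(u)\sim\mathrm{Bin}(m,u)\;,\qquad M_1(u)\sim\mathrm{Bin}(w,R_1(u))\;.
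\]
A set $S$ above the threshold beats every rival that contains a negative below it. Hence
\begin{equation}\label{count}
M_0(u)\leq s\quad\Longrightarrow\quad
\left|\left\{S:r_Y(S)<\binom{k+s}k\right\}\right|\geq\binom{M_1(u)}k\;.
\end{equation}
We also use the elementary bounds
\begin{equation}\label{elementary}
\binom nw\Big/\binom n{w-k}\geq\left(\frac mw\right)^k\;,\qquad
\binom Mk\geq\frac{(M-k)^k}{k!}\quad(M\geq k)\;.
\end{equation}
The choice $N=1$ will give the optimal order. For the leading constant we need larger $N$, which averages out the fluctuations at the top of the ranking.

\begin{lemma}\label{lower}
For every $\varepsilon\in(0,1/2)$ there is $K\geq1$ such that, for all large $n$ and all $\alpha$,
\[
\beta_n(\alpha)\geq(1-\varepsilon)\min\left\{1,\ (1-2\varepsilon)^{k+1}\alpha\,\Lambda(n/K)^k\right\}\;.
\]
\end{lemma}

\begin{proof}
Let $s_0$ be a large integer, specified below in terms of $\varepsilon$, $k$ and $\lim w/n$ only. For $j\geq1$, let $s(j)$ be the largest $s\geq0$ with $\binom{k+s}k\leq j$. Since $s(j)^k/k!\sim j$ as $j\to\infty$, we can fix $N$ such that
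\[
\Sigma:=\sum_{j\leq N,\ s(j)\geq s_0}\frac{s(j)^k}{k!}\geq(1-\varepsilon)\binom{N+1}2\;.
\]
Fix $K\geq1$ such that $s(N)/\min(w,m)\leq K/n$ for all large $n$, and put $\lambda=\Lambda(n/K)$. For each $n$, we may assume by symmetry that the maximum defining $\lambda$ is attained by $R_1$. Then $R_1(u)\geq\lambda u$ for $u\leq K/n$.

For $s_0\leq s\leq s(N)$, put $u_s=(1-\varepsilon)s/m$. The mean of $M_0(u_s)$ is $(1-\varepsilon)s$, and that of $M_1(u_s)$ is at least $(1-\varepsilon)\lambda sw/m$. If $s_0$ is large enough, Chernoff's bound shows that
\[
M_0(u_s)\leq s\quad\text{and}\quad M_1(u_s)\geq(1-2\varepsilon)\lambda s\,\frac wm+k
\]
both hold except with probability $2e^{-cs}$. Because $\lambda\geq1$, the constant $c>0$ and the requirement on $s_0$ depend only on $\varepsilon$, $k$ and $\lim w/n$. We also require that $\sum_{s\geq s_0}2e^{-cs}\leq\varepsilon$.

With probability at least $1-\varepsilon$, all these inequalities hold. Then (\ref{count}) and (\ref{elementary}) give
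\[
\sum_S\big(N-r_Y(S)\big)_+=\sum_{j=1}^N\big|\{S:r_Y(S)<j\}\big|
\geq\left((1-2\varepsilon)\lambda\,\frac wm\right)^k\Sigma\;,
\]
and so $V_N^+\geq(1-2\varepsilon)^{k+1}\lambda^k$. The test $\min(1,\alpha V_N^+)$ has the claimed power.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{mainproof}

(a) If $F_0$ and $F_1$ are not equivalent, then $\Lambda(n)$ has order $n$, and Proposition~\ref{codes} applies. If they are equivalent, then (\ref{kappa}) holds for some $\kappa$, because $F_0\neq F_1$. For a constant $K\geq B_0$, Proposition~\ref{upper} with $t=n$ and $B=K\Lambda(n)$ gives
\[
\beta_n(\alpha_n)\leq(\kappa K)^k\alpha_n\Lambda(n)^k+1/K\;.
\]
Let first $n\to\infty$ and then $K\to\infty$.

(b) Since $\alpha_n\leq1$, we have $\Lambda(n)\to\infty$. For each $n$, assume by symmetry that $\Lambda(n)=nR_1(1/n)$. Fix $\varepsilon\in(0,1)$ and put $u=\varepsilon/n$. Then $M_0(u)=0$ with probability at least $1-\varepsilon$. The mean of $M_1(u)$ is at least $\varepsilon\Lambda(n)w/n\to\infty$, so $M_1(u)$ exceeds half of this value with probability tending to one. When both events occur and $n$ is large, (\ref{count}) with $s=0$ and (\ref{elementary}) give
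\[
V_1^+\geq c\,\varepsilon^k\Lambda(n)^k\geq2/\alpha_n
\]
for a constant $c>0$. The power of the end count test is thus at least $1-\varepsilon-o(1)$, and $\varepsilon$ was arbitrary.

(c) As $\Lambda$ is monotone, the assumption gives $\Lambda(Kn)/\Lambda(n)\to1$ for each fixed $K>0$. Lemma~\ref{lower} with $\varepsilon\to0$ then yields $\liminf\beta_n(\alpha_n)\geq\min(a,1)$. For the other direction, fix $\kappa>1$ and $K\geq1$. Since $\Lambda$ is unbounded, $B=\Lambda(Kn)$ is eventually at least $B_0$. Proposition~\ref{upper} with $t=Kn$ gives
\[
\limsup\beta_n(\alpha_n)\leq\kappa^ka+1/K\;.
\]
Let $\kappa\to1$ and $K\to\infty$, and recall that $\beta_n\leq1$.\qed

\section{Applications}\label{applications}

We first evaluate the theorem for common alternatives. We then return to the question of when stability justifies the WMW critical values.

\subsection{Standard Alternatives}

\begin{corollary}\label{bounded}
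We have $\beta_n(\alpha)\to1$ for every fixed $\alpha>0$ if and only if $\Lambda$ is unbounded. If $\Lambda$ is bounded, and $\ell_-$ and $\ell_+$ are the essential infimum and supremum of $\ell$, then
\[
\min\left\{1,\ \max(\ell_+,1/\ell_-)^k\alpha\right\}
\leq\liminf_n\beta_n(\alpha)\leq\sup_n\beta_n(\alpha)\leq(\ell_+/\ell_-)^k\alpha\;.
\]
\end{corollary}

\begin{proof}
The unbounded case is Theorem~\ref{main}(b). In the bounded case, use Lemma~\ref{lower}, and Proposition~\ref{poisson} with one type.
\end{proof}

For the marker of Example~\ref{introexample}, the lower bound equals one when $k=3$ and $\alpha=0.05$. For a logistic location shift of size $\delta>0$, where the WMW test is the locally most powerful rank test, $\ell_\pm=e^{\pm\delta}$. No universal LPOCV test then has power above $e^{2\delta}\alpha$, at any sample size.

\begin{corollary}\label{normal}
Let the classes be normal with a common nonsingular covariance matrix and Mahalanobis distance $\delta>0$. For every $a>0$,
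\[
\beta_n\left(a\exp\left(\frac{k\delta^2}2-k\delta\sqrt{2\log n}\right)\right)\longrightarrow\min(a,1)\;.
\]
\end{corollary}

\begin{proof}
Let $\bar\Phi$ be the standard normal tail, and let $\bar\Phi(z_t)=1/t$, so that $z_t=\sqrt{2\log t}+o(1)$. Then
\[
\Lambda(t)=\frac{\bar\Phi(z_t-\delta)}{\bar\Phi(z_t)}\sim\exp\left(\delta\sqrt{2\log t}-\frac{\delta^2}2\right)\;.
\]
Since $\log\ell$ is normally distributed, all conditions of Theorem~\ref{main}(c) hold.
\end{proof}

In one dimension, the order direction learner of \citet[Example~2]{pahikkala} attains this limit. With probability tending to one, it ranks by likelihood ratio in all folds, because removing a fold changes the training AUC by $O(1/n)$. Its p-value based on light codes stays bounded away from zero. The optimal universal p-value tends to zero, but more slowly than any power of $1/n$. The WMW p-value of the same ranking, had it been fixed in advance, would be exponentially small in $n$.

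Polynomial rates also occur. For the Lehmann alternative with distribution functions $x$ and $x^\gamma$ on $[0,1]$, where $\gamma>1$, we have $R_0(u)=u^{1/\gamma}$ and $R_1(u)\leq\gamma u$. The optimal p-value then has order $n^{-k(1-1/\gamma)}$.

\subsection{Stable Algorithms and the Wilcoxon Distribution}

In this section we consider LPOCV, and algorithms whose prediction vectors have no ties. Call $y$ \textbf{stable} if all of its folds give the same prediction vector. Let $\iota(\lalg)$ be the fraction of words in $S(n,w)$ that are not stable.

We use Theorem~2 of \citet{cek}. It states that if a set contains a fraction $\mu$ of the vertices of $J(n,w)$, then the fraction of vertices that are outside it and have a neighbor in it is at least $\frac15\sqrt{n/(wm)}\,\mu(1-\mu)$. Here two words are neighbors if their Hamming distance is two.

\begin{theorem}\label{stability}
\begin{enumerate}
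\item[(a)] The null distribution of the number of LPOCV errors of $\lalg$ is within total variation distance $15\sqrt n\,\iota(\lalg)$ of the Wilcoxon distribution.
\item[(b)] Fix $\alpha\in(0,1)$, and let $\iota_n\to0$ with $\sqrt n\,\iota_n\to\infty$. There are algorithms $\lalg_n$ with $\iota(\lalg_n)\leq\iota_n$ for which the one-sided WMW test of nominal level $\alpha$, applied to the number of LPOCV errors, rejects the true null hypothesis with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\varepsilon=5\sqrt n\,\iota(\lalg)$. We may assume that $\varepsilon<1/3$. Group the stable words by their prediction vector. Neighbors share a training set, so stable neighbors are in the same group. The outside neighbors of any union of groups are therefore unstable. Since $wm\leq n^2/4$, the quoted inequality shows that the measure $\mu$ of such a union satisfies $\min(\mu,1-\mu)\leq\varepsilon$.

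The groups have total measure $1-\iota(\lalg)>\varepsilon$. If each had measure at most $\varepsilon$, some union would have measure in $(\varepsilon,2\varepsilon]$, which is impossible. Hence one group has measure at least $1-\varepsilon$. On this group, the number of errors equals the WMW statistic of one fixed prediction vector.

(b) Put $\gamma=\iota_n/4$. Let $F_0$ be uniform on $[0,1]$, and let $F_1$ have density $1-\gamma$ on the lower half and $1+\gamma$ on the upper half. Apply Proposition~\ref{poisson}, with $\rho=(1+\gamma)/(1-\gamma)$, to the method that outputs $x$ in every fold. The resulting $\balg$ almost surely has no ties. Each $y$ is stable on $G_y$, which fails with probability at most $2\gamma$. Thus $\Ex\iota(\balg)\leq\iota_n/2$.

The empirical AUC of $X^y$ has mean $1/2+\gamma/4$ and variance $O(1/n)$. The WMW test rejects when the AUC exceeds a value of the form $1/2+O(n^{-1/2})$. Since $\gamma\sqrt n\to\infty$ and $\gamma\to0$, the expected fraction $\varepsilon_n$ of words on which it does not reject for $\balg$ tends to zero. By Markov's inequality, with probability at least $1-1/2-1/3$ we have $\iota(\balg)\leq\iota_n$ and this fraction is at most $3\varepsilon_n$. Take such a realization as $\lalg_n$.
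\end{proof}

\section{Discussion and Conclusions}\label{disc}

We have determined how much evidence against random labels a cross-validation record can carry when nothing is assumed about the algorithm. The test based on light codes can be improved, from inconsistent to consistent at every level for normal classes, by counting the data that are never misranked. Theorem~\ref{main} shows that no other use of the record improves on this in order of magnitude. It also quantifies the benefit of larger hold-out sets anticipated by \citet{pahikkala}. Holding out $k$ pairs raises the order of the optimal p-value to the power $k$, whereas holding out more data from only one class leaves the order unchanged.

The lower bounds depend on the requirement of universality. The imitating algorithm selects among a very large number of pure noise inputs, and we do not claim that it is efficient or typical. The bounds do not apply to tests calibrated for a restricted family of algorithms, to tests with their own access to the true inputs, or to permutation tests that retrain on shuffled labels.

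The leading constant remains open outside case (c) of the theorem. The simplest instance is LPOCV for a binary marker with likelihood ratios $\lambda>1$ and $1/\lambda$. For small $\alpha$, Corollary~\ref{bounded} places the limiting power between $\lambda\alpha$ and $\lambda^2\alpha$. We have also not treated hold-out sets that grow with the sample.

\end{document}
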